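# THE SHARP DIMENSION RESTRICTION IN THE LAGRANGE PRINCIPLE FOR SINGULAR ELLIPTIC AND PARABOLIC CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lions' optimal control problems for the equation $-\Delta y-|y|^\rho y=f+v$ and for its parabolic counterpart, with $f\in L^2$, states in $L^{2\rho+2}$ and convex control constraints. For the elliptic equation with $\rho\ge1$, the Lagrange principle holds for all data if and only if $(n-4)\rho\le4$. For the parabolic equation with $\rho>0$, it holds for all data if and only if $(n-2)\rho\le4$. Beyond these bounds it fails for box constraints and suitable unbounded $f$, even in Fritz John form and with a distributional adjoint equation. The reason is a rigidity theorem: at a Baire-generic state, no nonzero bounded perturbation of the right-hand side is solvable in $L^{2\rho+2}$, even locally.

**Keywords:** optimal control, singular system, Lagrange principle, supercritical nonlinearity, Pohozaev identity.

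**AMS Subject Classification:** 49K20, 35J61, 35K58.

## 1. Problem statement

Optimality conditions for nonlinear equations with square integrable data are usually derived under a restriction on the dimension and on the growth of the nonlinearity. Serovajsky [16] removed this restriction for the monotone Neumann problem. He pointed out that such restrictions are present in theorems of Lions ([12], Chapter 3, Theorem 2.2, and Chapter 1, Theorem 5.5) and Fursikov ([8], Chapter 2, Theorems 7.1 and 8.1). These two books develop the theory of singular systems, in which a control may have several states or none. We ask whether the restriction can be removed for such systems too. We show that it cannot, and we find its exact form.

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary, and let $\rho>0$. Put
$$m=\rho+1,\qquad q=\rho+2,\qquad \alpha=2/\rho,\qquad g(y)=|y|^\rho y .$$
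Note that $\alpha m=\alpha+2$ and $\alpha q=2\alpha+2$. The state equation is
$$Ay:=-\Delta y-g(y)=f+v\quad\text{in }\Omega,\tag{1}$$
with either the homogeneous Neumann or the homogeneous Dirichlet condition. Let $Y$ be the Banach space of functions in $H^2(\Omega)\cap L^{2m}(\Omega)$ that satisfy the chosen condition. The operator $A:Y\to L^2(\Omega)$ is continuously differentiable.

The *data* are $f\in L^2(\Omega)$, $y_d\in L^{2m}(\Omega)$, $\chi>0$ and a nonempty closed convex set $U\subset L^2(\Omega)$. A pair $(v,y)\in U\times Y$ satisfying (1) is *admissible*. We study the problem

**(P)** *Minimize over all admissible pairs*
$$I(v,y)=\frac\chi2\int_\Omega v^2+\frac1{2m}\int_\Omega|y-y_d|^{2m}.\tag{2}$$

For $\rho=2$ this is the model problem of [12]. An optimal pair $(v_0,y_0)$ satisfies the *Lagrange principle* if there are $\lambda\ge0$ and $p\in L^2(\Omega)$, not both zero, such that
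$$\int_\Omega p\,A'(y_0)z=\lambda\int_\Omega|y_d-y_0|^{2\rho}(y_d-y_0)z\qquad\forall z\in Y,\tag{3}$$
$$\int_\Omega(\lambda\chi v_0-p)(v-v_0)\ge0\qquad\forall v\in U.\tag{4}$$

Conditions of this kind were obtained for multistate and explosive equations in [1], [3], [5], [8], [12]. Much of this literature concerns the possibility of taking $\lambda=1$. Recently Vexler [17] proved that this is possible whenever box constraints are inactive on a set of positive measure. His result is for $n=2,3$ and equations $-\Delta y+d(y)=v$ with $d'$ bounded below. Our question is whether any multiplier exists when $n$ and $\rho$ are large. We know of no earlier counterexample for (P) or for its parabolic version.

## 2. Weakly nonlinear system

Following the terminology of [16], we call the system weakly nonlinear if the nonlinear term has no influence on the state space. Here this means $H^2(\Omega)\subset L^{2m}(\Omega)$, that is,
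$$(n-4)\rho\le4.\tag{5}$$
The argument in this case is classical (compare [8]).

**Lemma 2.1.** *If (5) holds, then $A'(y_0):Y\to L^2(\Omega)$ is a Fredholm operator for every $y_0\in Y$.*

**Proof.** Under (5) the norm of $Y$ is equivalent to that of $H^2$, so $-\Delta:Y\to L^2$ is Fredholm. Multiplication by $g'(y_0)\in L^{2m/\rho}$ is, by Hölder's inequality, a norm limit of multiplications by bounded functions. These are compact from $Y$ to $L^2$. ∎

**Theorem 2.1.** *If (5) holds, then for all data every optimal pair of (P) satisfies the Lagrange principle.*

**Proof.** Consider the convex cone
$$\mathcal C=\{A'(y_0)z-t(v-v_0):\ z\in Y,\ v\in U,\ t\ge0\}.$$
The equality $\mathcal C=L^2$ is the regularity condition of Zowe and Kurcyusz [18]. If it holds, their multiplier rule gives (3), (4) with $\lambda=1$. Otherwise the image of $\mathcal C$ in the finite-dimensional space $L^2/A'(y_0)Y$ is a proper convex cone, so it lies in a half-space. Hence some $p\ne0$ is nonnegative on $\mathcal C$. This is (3), (4) with $\lambda=0$. ∎

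## 3. Strongly nonlinear system

In the elliptic statements of this section we assume
$$\rho\ge1,\qquad (n-4)\rho>4.\tag{6}$$
We shall add to a smooth state a concentrated profile that is small in $Y$. After this change, a solution for a bounded control cannot lie above the state around the profile. The Baire theorem will spread this property over $\Omega$.

Competing solutions may be unbounded and may change sign, so we begin with three regularity lemmas. They are versions, with a forcing term, of estimates of Giga and Kohn [9], Pacard [13], Chou, Du and Zheng [6], and Blatt and Struwe [2]. For later use we state them for
$$\mathcal Ay=y_t-\Delta y-g(y).$$
They need only $0<\alpha<n$, and they apply to $A$ through functions independent of $t$.

Write $Q_\ell(x,t)=B_\ell(x)\times(t-\ell^2,t+\ell^2)$, omitting the centre when it is the origin. Let $[F]_Q$ denote the mean of $F$ over $Q$, and let $H^{2,1}$ be the space of functions with $y,y_t,\nabla y,D^2y\in L^2$. Given $(x_0,t_0)$ and $t_1<t_0$, put $s=t_0-t$, $G=(4\pi s)^{-n/2}e^{-|x-x_0|^2/4s}$, and
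$$E(t)=s^{\alpha+1}\int_{\mathbb R^n}\Big(\frac{|\nabla y|^2}2+\frac{y^2}{2\rho s}-\frac{|y|^q}q\Big)G\,dx,\qquad K=\int_{t_1}^{t_0}\!\!\int_{\mathbb R^n}s^{\alpha+1}(\mathcal Ay)^2G\,dx\,dt.$$

**Lemma 3.1.** *Let $y\in H^{2,1}\cap L^{2m}$ on $\mathbb R^n\times(t_1,t_0)$ vanish for large $|x|$, and let $K<\infty$. Then $2E(t_1)+K\ge0$. If $\eta>0$, $E_\eta=4E(t_1)+2K+\eta$ and $3\ell^2\le t_0-t_1$, then*
$$\ell^{\alpha q}\,[|y|^q]_{Q_\ell(x_0,t_0-2\ell^2)}\le C(E_\eta+E_\eta^{2/q})+C_\eta K.\tag{7}$$

**Proof.** Use the variables $\xi=(x-x_0)/\sqrt s$ and $\theta=-\ln s$, and put $u=s^{1/\rho}y$, $k=s^{1+1/\rho}\mathcal Ay$. Then
$$u_\theta=\Delta u-\tfrac12\xi\cdot\nabla u-u/\rho+g(u)+k.$$
Integrals below refer to the probability measure $(4\pi)^{-n/2}e^{-|\xi|^2/4}d\xi$, and $\|\cdot\|$ is its $L^2$ norm. Thus $K=\int\|k\|^2d\theta$. Every term of the equation is square integrable on bounded $\theta$-intervals, so we may multiply by $u_\theta$ and by $u$.

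The first multiplication gives $dE/d\theta=-\|u_\theta\|^2+(k,u_\theta)$, whence $E\le E(t_1)+K/2$. The second gives
$$\frac d{d\theta}\|u\|^2=-4E+\frac{2\rho}q\int|u|^q+2(k,u).$$
We have $2|ku|\le\frac\rho q|u|^q+\eta+C_\eta k^2$. Therefore $X=\|u\|^2-C_\eta\int_\theta^\infty\|k\|^2$ satisfies
$$X'\ge\frac\rho q\int|u|^q-E_\eta\ge\frac\rho qX_+^{q/2}-E_\eta.$$
Since $X$ is finite for all large $\theta$ and $q>2$, we must have $E_\eta\ge0$ and $\frac\rho qX_+^{q/2}\le E_\eta$. Letting $\eta\to0$ gives the first assertion. Also $X\ge-C_\eta K$. Integration of the first inequality for $X'$ over $\ell^2<s<3\ell^2$ gives (7). ∎

**Lemma 3.2.** *There are $\delta_0,C>0$ with the following property. Let $y\in L^{2m}(Q_1)$ and $|\mathcal Ay|\le\delta_0^m$. If $\ell^{\alpha q}[|y|^q]_Q\le\delta_0^q$ for every cylinder $Q\subset Q_1$ of radius $\ell$, then $|y|\le C$ in $Q_{1/2}$.*

**Proof.** Put $\tilde y=|y|+\delta_0$, so that $|y_t-\Delta y|\le\tilde y^m$. Fix $P\in Q_{1/2}$ and $\ell\le1/4$, and let $F=\tilde y^m1_{Q_\ell(P)}$. The mean of $F$ over a cylinder of any radius $\mu$ centred in $Q_\ell(P)$ is at most $C\delta_0^m\mu^{-\alpha-2}$.

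Let $y_1$ be the heat potential of $(y_t-\Delta y)1_{Q_\ell(P)}$, and let $F^*$ be the parabolic maximal function of $F$. A dyadic decomposition of the kernel, as in Hedberg [10], gives in $Q_\ell(P)$
$$|y_1|\le C\sum_{j\in\mathbb Z}\min\big(4^jF^*,\ \delta_0^m2^{-j\alpha}\big)\le C\delta_0^\rho(F^*)^{1/m}.$$
Since $q/m>1$, the maximal theorem yields $\|y_1\|_{L^q(Q_\ell(P))}\le C\delta_0^\rho\|\tilde y\|_{L^q(Q_\ell(P))}$. The function $y-y_1$ is caloric in $Q_\ell(P)$. Hence $\Phi(\ell)=[\tilde y^q]_{Q_\ell(P)}^{1/q}$ satisfies
$$\Phi(\theta\ell)\le C_1\big(1+\delta_0^\rho\theta^{-(n+2)/q}\big)\Phi(\ell),\qquad0<\theta\le1/2.$$
Choose $\theta$ with $2C_1\le\theta^{-1/m}$, and then $\delta_0$ with $\delta_0^\rho\le\theta^{(n+2)/q}$. Iteration gives $[\tilde y^m]_{Q_\ell(P)}\le C/\ell$. By the same dyadic decomposition, the heat potential of $(y_t-\Delta y)1_{Q_1}$ is bounded in $Q_{1/2}$. The remainder is caloric and bounded in $L^1(Q_1)$, which proves the lemma. ∎

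**Lemma 3.3.** *Let $y\in L^{2m}(Q_1)$ and $\mathcal Ay\in L^\infty(Q_1)$.*

(a) *The quantity $\ell^{\alpha q}[|y|^q]_{Q_\ell}$ is bounded for $0<\ell\le1$.*

(b) *There are $\delta_1,C>0$, depending only on $n,\rho$, such that $\|y\|_{L^{2m}}+\|\mathcal Ay\|_{L^\infty}\le\delta_1$ implies $|y|\le C$ in $Q_{1/8}$.*

(c) *If $y$ is bounded in $Q_1\cap\{t<0\}$, then $y$ is bounded near the origin.*

**Proof.** Take $\zeta\in C_c^\infty(Q_1)$ equal to $1$ in $Q_{3/4}$. Interior $L^2$ estimates give $\zeta y\in H^{2,1}$ and $\mathcal A(\zeta y)\in L^2$. Apply Lemma 3.1 to $\zeta y$, with centres $(x_0,t_0)\in Q_{1/2}$. The weight $s^{\alpha+1}G$ is uniformly bounded outside $Q_{3/4}$, so $K$ is bounded uniformly in the centre.

For $t_1=-1$ we have $E(t_1)=0$, and (7) gives (a). In case (b) we also have $K\le C\delta_1^2$. Choosing first $\eta$ and then $\delta_1$ small, we can apply Lemma 3.2 to $4^{-\alpha}y(x/4,t/16)$.

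In case (c), $\zeta y$ and its gradient are bounded for $t<0$. Take $t_1=-2\gamma^2$ and $-\gamma^2\le t_0\le2\gamma^2$. Then $E(t_1)\to0$ and $K\to0$ as $\gamma\to0$, uniformly in the centre. So Lemma 3.2 applies to $\gamma^\alpha y(\gamma x,\gamma^2t)$ for small $\gamma$. ∎

We now construct the profile. Put $r=|x|$ and
$$\sigma=\frac{(n-2)\rho}q,\qquad\tau=\frac{\sigma-2}\rho,\qquad a_0=\frac{\sigma+2}\rho,\qquad N=n-\tau=ma_0,\qquad a_1=\frac N2-1 .$$
The inequality $(n-4)\rho>4$ means exactly $\sigma>2$. Hence $\tau>0$ and $N>4m/\rho=4+2\alpha$. Define
$$W=c_0\,r^\tau(1+r^\sigma)^{-\alpha},\qquad mc_0^\rho=(n-2)(n-2+\sigma).$$
Using $a_0=\alpha\sigma-\tau$ and $\alpha+1=(n-2)/\sigma$, we compute
$$\varphi:=r^{-\tau}(x\cdot\nabla W+a_0W)=c_0\alpha\sigma\,(1+r^\sigma)^{-(n-2)/\sigma},\tag{8}$$
$$-\Delta\varphi=(n-2)(n-2+\sigma)\frac{r^{\sigma-2}}{(1+r^\sigma)^2}\,\varphi=g'(W)\varphi.\tag{9}$$
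Thus a positive null function of $A'(W)$ is also a weighted Pohozaev multiplier of $W$. This coincidence will let us exclude competing solutions of any size and sign.

For small $\varepsilon>0$ let
$$W_\varepsilon(x)=(1-\varepsilon^{5\alpha/9})\,\varepsilon^{-\alpha}W(x/\varepsilon).$$
The first factor is needed only for Theorem 4.2. For $j=0,1,2$ we have
$$0\le W_\varepsilon\le C\varepsilon^{-\alpha},\qquad|D^jW_\varepsilon|\le Cr^{-\alpha-j}\min\big(1,(\varepsilon/r)^{\sigma/\rho}\big).\tag{10}$$
Since $n>4+2\alpha$, dominated convergence gives $W_\varepsilon\to0$ in $H^2_{loc}\cap L^{2m}_{loc}$. Also $W_\varepsilon\to0$ in $C^2$ away from the origin.

For real $S,z$ put
$$H=\frac{|S+z|^q-|S|^q}q-g(S)z,\qquad h=H_z=g(S+z)-g(S),\qquad R=H_S=h-g'(S)z.$$
By homogeneity, $zh+SR=qH$.

**Lemma 3.4.** *There are $a\in(N/q,a_1)$ and $c>0$ such that, for all real $S,z$,*
$$(aq-N)H+(a_0-a)SR\ge c\,(|S|+|z|)^\rho z^2.\tag{11}$$

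**Proof.** The left side is a positive multiple of $qH+ZSR$, where $Z=(a_0-a)/(a-N/q)$. If $a_0<a_1$, take $a=a_0$, so that $Z=0$. This covers $\rho\ge2$, because then $a_1-a_0>2(\rho-1)/\rho-1\ge0$. Otherwise $2\le m<3$, and
$$0\le a_0-a_1\le1,\qquad a_1-N/q>\rho/q\ge1/3.$$
Taking $a$ slightly below $a_1$, we get $0<Z<3$.

By homogeneity, evenness and continuity we may assume $S=1$. The ratio of $qH+ZR$ to $(1+|z|)^\rho z^2$ has positive limits at $0$ and $\pm\infty$. It remains to check positivity for $z\ne0$. For $z\ge-1$ convexity gives $H>0$ and $R\ge0$. For $1+z=-t<0$ we have
$$qH+ZR=t^m(t-Z)+(q+Zm)t+m+Z\rho.$$
This is positive if $t\ge Z$. If $t<Z$, then $2\le m<3$, and
$$t^m(Z-t)\le t\cdot t^{m-2}Z^2/4\le\tfrac94Zt\le(q+Zm)t.$$
So it is positive in this case too. ∎

**Lemma 3.5.** *There is $\kappa\in(0,1/4]$ with the following property. For every $\delta>0$ and all sufficiently small $\varepsilon$, there are no $s\in[\delta,\kappa]$, $\beta\in C^2(\overline{B_2})$ and $w\in L^{2m}(B_2)$ such that, with $\bar y=\beta+W_\varepsilon$,*
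$$\|\beta\|_{C^2}\le\kappa,\qquad|A(\bar y+w)-A\bar y|\le\kappa s\ \text{ in }B_2,\qquad|w-s|\le\kappa s\ \text{ in }B_2\setminus B_{1/2}.\tag{12}$$

**Proof.** Assume (12). Then $-\Delta w=g(\bar y+w)-g(\bar y)+v$ with $|v|\le\kappa s$. So $w\in H^2_{loc}(B_2)$, and the $C^{1,1/2}$ norm of $w$ near $\partial B_1$ is at most $Cs$. Except in Step 2, constants depend only on $n$ and $\rho$.

*Step 1. Removal of a regular part.* For $\Lambda\ge1$ consider the problem
$$-\Delta u=1_{\{r>\Lambda\varepsilon\}}\big(g(\bar y+u)-g(\bar y)\big)+v\ \text{ in }B_1,\qquad u=w\ \text{ on }\partial B_1.$$
For $0\le u\le2s$ the nonlinear term is nonnegative. By (10), its derivative in $u$ is at most
$$C\big(\kappa^\rho+\varepsilon^\sigma r^{-2-\sigma}1_{\{r>\Lambda\varepsilon\}}\big).$$
The Green potential of this function is at most $C(\kappa^\rho+\Lambda^{-\sigma})$. Fix $\Lambda$ and take $\kappa$ small, so that this is at most $1/4$. The associated integral operator is then a contraction of $\{s/2\le u\le2s\}\subset L^\infty(B_1)$ into itself. Its fixed point satisfies $|\Delta u|\le Csr^{-2}$. Scaled interior estimates and the boundary gradient estimate give $r|\nabla u|\le Cs$.

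Put $b=\beta+u$, $S=W_\varepsilon+b$ and $z=w-u$. Then $|b|+r|\nabla b|\le C\kappa$, $z\in H^2\cap H_0^1\cap L^{2m}(B_1)$, and
$$\Delta z+h(S,z)+e=0,\qquad e=1_{\{r\le\Lambda\varepsilon\}}\big(g(\bar y+u)-g(\bar y)\big).\tag{13}$$
Here $0\le e\le C\varepsilon^{-2}$. For small $\varepsilon$, we have $e\ge c\delta\varepsilon^{-2}$ on $\{\varepsilon/2<r<\varepsilon\}$.

*Step 2. Weighted integrability.* We claim that
$$J=\int_{B_1}r^{-\tau}\big(|\nabla z|^2+r^{-2}z^2+|z|^q\big)<\infty.$$
If $\tau\le2$, this follows from the Hardy and Rellich inequalities, since $n\ge5$ and $r^{-2}|z|^q=|z|^m\cdot r^{-2}|z|$.

If $\tau>2$, then $W_\varepsilon\in C^2$, so $y=\bar y+w$ has $Ay\in L^\infty$. Lemma 3.3(a), Hölder's inequality and Caccioppoli's inequality give
$$\int_{B_\ell}\big(|\nabla y|^2+\ell^{-2}y^2+|y|^q\big)\le C\ell^{n-2-2\alpha}.$$
We have $\tau<n-2-2\alpha$ and $z=y-S$, with $S$ and $r|\nabla S|$ bounded. Summation over dyadic annuli proves the claim.

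*Step 3. Two identities.* All volume integrals are over $B_1$. Multiply (13) by
$$\mathcal M=r^{-\tau}(x\cdot\nabla z+az).$$
To justify the integrations by parts, first cut off $\mathcal M$ near the origin. The additional terms are bounded by a multiple of the part of $J$ over a shrinking annulus, so they tend to zero. The chain rule for $H(S,z)$ holds because $h,\nabla z\in L^2$.

Since $\operatorname{div}(r^{-\tau}x)=Nr^{-\tau}$ and $\Delta r^{-\tau}=-2\tau a_1r^{-\tau-2}$, we obtain
$$\int\mathcal M\Delta z=\frac12\int_{\partial B_1}z_r^2+(a_1-a)\int r^{-\tau}|\nabla z|^2+\tau\int r^{-\tau}\Big(z_r^2-aa_1\frac{z^2}{r^2}\Big),\tag{14}$$
$$\int\mathcal Mh=\int r^{-\tau}\big((aq-N)H-R\,(x\cdot\nabla S+aS)\big).\tag{15}$$
Hardy's inequality states that $\int r^{-\tau}z_r^2\ge a_1^2\int r^{-\tau-2}z^2$. As $a<a_1$, the right side of (14) is at least $c\int r^{-\tau}(|\nabla z|^2+r^{-2}z^2)$.

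Next let $\varphi_\varepsilon=r^{-\tau}(x\cdot\nabla W_\varepsilon+a_0W_\varepsilon)$. By (8) and (9),
$$\varphi_\varepsilon=(1-\varepsilon^{5\alpha/9})\varepsilon^{-\alpha-\tau}\varphi(x/\varepsilon),\qquad-\Delta\varphi_\varepsilon=V\varphi_\varepsilon,\qquad V=g'\big(\varepsilon^{-\alpha}W(x/\varepsilon)\big).$$
Its value $\varphi_*$ on $\partial B_1$ satisfies $0<\varphi_*\le C\varepsilon^{N-2-\alpha}$, and $\varphi_\varepsilon\ge\varphi_*$ in $B_1$. Multiplication of (13) by $\varphi_\varepsilon-\varphi_*$ gives
$$\int R\varphi_\varepsilon+\int(g'(S)-V)z\varphi_\varepsilon-\varphi_*\int h+\int e(\varphi_\varepsilon-\varphi_*)=0.\tag{16}$$

Add (16) to the identity $\int\mathcal M(\Delta z+h+e)=0$. The total coefficient of $R$ is
$$\varphi_\varepsilon-r^{-\tau}(x\cdot\nabla S+aS)=r^{-\tau}\big((a_0-a)S-x\cdot\nabla b-a_0b\big).$$
So the left side of (11) appears, up to an error $C\kappa|R|$. Since $\rho\ge1$, we have $|R|\le C(|S|+|z|)^{\rho-1}z^2$. With $c$ from (11), Young's inequality gives
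$$C\kappa|R|\le\tfrac c2(|S|+|z|)^\rho z^2+C'\kappa^\rho z^2.$$
Fix $\kappa$ so small that (14) absorbs the last term. We arrive at
$$cJ+\int e(\varphi_\varepsilon-\varphi_*)\le\int e|\mathcal M|+\int|g'(S)-V|\,|z|\,\varphi_\varepsilon+\varphi_*\int|h|.\tag{17}$$

*Step 4. Comparison of orders.* The Cauchy–Schwarz inequality gives
$$\int e|\mathcal M|\le CJ^{1/2}\Big(\int e^2r^{2-\tau}\Big)^{1/2}\le CJ^{1/2}\varepsilon^{(N-2)/2}.$$
By (10) we have $|g'(S)-V|\le C\varepsilon^{-4\alpha/9}r^{\alpha-2}$. The integral $\int_{\mathbb R^n}r^{2\alpha-2+\tau}\varphi^2$ converges because $N>2+2\alpha$. Hence
$$\int|g'(S)-V|\,|z|\,\varphi_\varepsilon\le CJ^{1/2}\varepsilon^{(N-2)/2-4\alpha/9}.$$
Finally, $\int|h|\le C\int(r^{-2}|z|+|z|^m)\le C(J^{1/2}+J^{m/q})$.

Young's inequality removes $J$ from (17). The lower bound for $e$ then gives
$$c\,\delta\,\varepsilon^{N-2-\alpha}\le\int e(\varphi_\varepsilon-\varphi_*)\le C\big(\varepsilon^{N-2-8\alpha/9}+\varepsilon^{2(N-2-\alpha)}\big).$$
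This is false for small $\varepsilon$. ∎

For a ball $D\Subset\Omega$ and $k\in\mathbb N$, let $\mathcal N(D,k)$ be the set of $\bar y\in Y$ for which there is a function $y$ on $D$ with
$$\|y\|_{L^{2m}(D)}\le k,\qquad|Ay-A\bar y|\le k\ \text{ in }D,\qquad\int_D(y-\bar y)_+\ge1/k.$$
Fix $\zeta\in C_c^\infty(B_4)$ with $0\le\zeta\le1$ and $\zeta=1$ in $B_3$.

**Lemma 3.6.** *The set $\mathcal N(D,k)$ is closed in $Y$. If $y_0\in Y$ is smooth near $\overline D$, then there are $d>0$ and finitely many disjoint balls $B_{4d}(x_j)\subset D$ such that*
$$y_\varepsilon=y_0+\sum_jd^{-\alpha}(\zeta W_\varepsilon)\Big(\frac{x-x_j}d\Big)\tag{18}$$
*lies outside $\mathcal N(D,k)$ for all small $\varepsilon$. Moreover, $y_\varepsilon\to y_0$ in $Y$.*

**Proof.** Let $\bar y_i\to\bar y$ with $\bar y_i\in\mathcal N(D,k)$, and let $y_i$ be the corresponding functions. Then $y_i$ is bounded in $L^{2m}(D)$ and $\Delta y_i$ is bounded in $L^2(D)$. A subsequence converges almost everywhere, hence in $L^m(D)$. All three conditions pass to the limit, so the set is closed. The convergence of $y_\varepsilon$ for fixed $d$ follows from (10).

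In the rest of the proof constants are independent of $d$, and $\varepsilon$ is small depending on $d$. Suppose that $y_\varepsilon\in\mathcal N(D,k)$, with corresponding function $y$, and put $w=y-y_\varepsilon$. Whatever the points $x_j$ are, $\|y_\varepsilon-y_0\|_Y\le1$ implies
$$\|w\|_{L^{2m}(D)}+\|\Delta w\|_{L^2(D)}\le C.$$
Hence there are fixed balls $D'\Subset D''\Subset D$ with $\int_{D'}w_+\ge1/(2k)$ and $\|\nabla w\|_{L^2(D'')}\le C$.

Take as $x_j$ the centres of those cubes of a grid of side $8d$ that meet $D'$. For small $d$ these cubes lie in $D''$. The cubes $P$ with $[|w|^{2m}+|\nabla w|^2]_P>K_0$ have total measure at most $C/K_0$. For a large fixed $K_0$, they contribute at most $1/(4k)$ to $\int w_+$. So some cube $P$, with centre $x_j$, satisfies
$$[|w|^{2m}+|\nabla w|^2]_P\le K_0,\qquad[w_+]_P\ge c.$$
Put $\mu=[w]_P$. Poincaré's inequality gives $[|w-\mu|^2]_P\le Cd^2$, and so $c/2\le\mu\le C$ for small $d$.

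Let a hat denote the rescaling $\hat y(x)=d^\alpha y(x_j+dx)$, which multiplies $Ay$ by $d^{\alpha+2}$. In $B_3$ we have $\hat y_\varepsilon=\beta+W_\varepsilon$ with $\|\beta\|_{C^2}\le Cd^\alpha$. On $B_3\setminus B_{1/4}$ we may assume $\|W_\varepsilon\|_{C^2}\le d^\alpha$, so that on this annulus
$$\|\hat y\|_{L^{2m}}+\|A\hat y\|_{L^\infty}\le Cd^\alpha.$$
Lemma 3.3(b) gives $|\hat y|\le C$ in $B_{5/2}\setminus B_{1/3}$. Hence $|\Delta\hat w|\le C|\hat w|+kd^{\alpha+2}$ there.

Linear estimates now bound $d^{-\alpha}\hat w$ in a Hölder norm on $B_2\setminus B_{1/2}$. Its $L^2$ distance from $\mu$ is at most $Cd$. Therefore $|d^{-\alpha}\hat w-\mu|\le\kappa\mu$ on this set when $d$ is below a threshold independent of $y$ and $\varepsilon$.

For a fixed small $d$ we have thus obtained (12) for $\hat w$, with $s=d^\alpha\mu\ge\delta:=cd^\alpha/2$. Lemma 3.5 excludes this for small $\varepsilon$. ∎

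**Theorem 3.1.** *Assume (6). There is a dense $G_\delta$ set $\mathcal G\subset Y$ with the following property. If $\bar y\in\mathcal G$, $\omega\subset\Omega$ is open, and*
$$y\in L^{2m}_{loc}(\omega),\qquad Ay-A\bar y\in L^\infty_{loc}(\omega),$$
*then $y=\bar y$ in $\omega$.*

**Proof.** Functions smooth near $\overline D$ are dense in $Y$. By Lemma 3.6, $\mathcal N(D,k)$ is closed and nowhere dense, and so is $-\mathcal N(D,k)$. Let $\mathcal G$ be the complement of the union of these sets over all $k$ and all balls $D\Subset\Omega$ with rational centre and radius. It is a dense $G_\delta$ by the Baire theorem.

If $y>\bar y$ on a set of positive measure, then $\bar y\in\mathcal N(D,k)$ for some such $D\Subset\omega$ and some $k$. Since $A$ is odd, the opposite inequality gives $-\bar y\in\mathcal N(D,k)$. Both are excluded. ∎

**Theorem 3.2.** *Let $\rho\ge1$. The Lagrange principle holds for all data and all optimal pairs of (P) if and only if $(n-4)\rho\le4$.*

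*More precisely, assume (6), and take*
$$\bar y\in\mathcal G,\qquad f=A\bar y,\qquad U=\{v_1\le v\le v_2\},$$
*with constants $v_1<0<v_2$. For every $\chi>0$ and every $y_d\ne\bar y$, the pair $(0,\bar y)$ is the unique optimal pair, and (3), (4) force $\lambda=0$ and $p=0$. This remains true if one requires only $p,\ g'(\bar y)p\in L^1_{loc}$ and tests (3), (4) only with smooth compactly supported $z$ and $v$.*

**Proof.** By Theorem 3.1, $(0,\bar y)$ is the only admissible pair. Small multiples of either sign of any test function lie in $U$, so (4) gives $p=0$. Then (3) gives $\lambda(y_d-\bar y)=0$, that is, $\lambda=0$. Theorem 2.1 gives the converse. ∎

Since $\mathcal G$ is dense, $f$ can be arbitrarily small in $L^2$. The control constraints are inactive everywhere, which in the setting of [17] guarantees $\lambda=1$. Here even an abnormal multiplier is absent.

The closest phenomenon known to us is the nonexistence of nonnegative solutions found by Brezis and Cabré [4] for equations with singular coefficients. Solvability thresholds for positive solutions of forced supercritical equations are studied in [11]. Identities of Pohozaev type [14], [15] have been used for supercritical uniqueness and nonexistence in star-shaped domains (see [7]). Theorem 3.1 assumes neither a sign nor a boundary condition for the competing solution.

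## 4. Other problems

We first consider the parabolic equation
$$\mathcal Ay=y_t-\Delta y-g(y)=f+v\ \text{ in }\Omega_T=\Omega\times(0,T),\qquad y(\cdot,0)=0,\tag{19}$$
with the homogeneous Neumann or Dirichlet condition. Now $Y$ consists of the functions in $H^{2,1}(\Omega_T)\cap L^{2m}(\Omega_T)$ that satisfy the initial and boundary conditions. In the data and in (2)–(4) we replace $\Omega$ by $\Omega_T$ and $A$ by $\mathcal A$.

**(P₁)** *Minimize $I(v,y)$ over all pairs in $U\times Y$ satisfying (19).*

Let $\rho>0$ and $(n-2)\rho>4$, that is, $n>2+2\alpha$. The profile is now a high plateau, which turns a small excess into blow-up. Put
$$L=|\ln\varepsilon|^3,\qquad M=(L/\varepsilon^2)^{1/\rho},\qquad t_\varepsilon=M^{-\rho}/L,\qquad W_\varepsilon=M\zeta_1(x/\varepsilon)\zeta_2(t).$$
The smooth functions $\zeta_1,\zeta_2$ take values in $[0,1]$. The first is fixed, equals $1$ in $B_1$ and is supported in $B_2$. The second equals $1$ on $[t_\varepsilon,\varepsilon^2]$, is supported in $[0,2\varepsilon^2]$, and satisfies $|\zeta_2'|\le C/t_\varepsilon$.

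On its support, which has measure $O(\varepsilon^{n+2})$, we have $|\partial_tW_\varepsilon|+|D^2W_\varepsilon|+W_\varepsilon^m\le CLM^m$. Since $n>2+2\alpha$, it follows that $W_\varepsilon\to0$ in $H^{2,1}\cap L^{2m}$.

**Lemma 4.1.** *For this profile, Lemma 3.5 holds with $\mathcal A$, $Q_2$, $Q_{1/2}$ in place of $A$, $B_2$, $B_{1/2}$.*

**Proof.** Otherwise there is a sequence of counterexamples with $\kappa\to0$, $\varepsilon\to0$ and $1/M\le s\le\kappa$. Limits below refer to this sequence. For $\xi>0$ put
$$h(\xi)=g(M+\xi)-g(M),\qquad\Theta(\xi)=\int_\xi^\infty\frac{d\xi'}{h(\xi')}=M^{-\rho}\Theta_1(\xi/M).$$
The function $\Theta$ is convex and decreasing. We have $\Theta_1(\xi)\sim m^{-1}\ln(1/\xi)$ at zero and $\Theta_1(\xi)\sim\rho^{-1}\xi^{-\rho}$ at infinity. So $t_*=\Theta(s)$ is of order $M^{-\rho}\ln M$, and $t_*=o(\varepsilon^2)$. Since $h(\xi)\ge M^\rho\xi$, we also have $\Theta((1+o(1))s)=t_*+o(M^{-\rho})$.

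*Step 1. Estimates while $w$ is bounded.* Suppose that $w$ is bounded in $B_1\times(-1,t')$, where $t'\le t_*$. The comparison principle applies there to
$$w_t-\Delta w=g(\bar y+w)-g(\bar y)+v,\qquad|v|\le\kappa s.$$
Barriers affine in $t$ give $w\ge(1-3\kappa)s$ throughout, and $w\le(1+o(1))s$ for $t\le0$.

Let $\nu=C(M^{-1}+M^{-\rho})$, so that $\nu t_*=o(M^{-\rho})$. We have $|\bar y|\le M+1$ and $|v|\le w\le M^{-\rho}h(w)$. Therefore $w_t-\Delta w\le(1+\nu)h(w)$. Comparison with the corresponding ordinary differential equation gives
$$\Theta(w)\ge t_*-t-o(M^{-\rho})\qquad\text{in }B_1\times[0,t').\tag{20}$$

In $B_\varepsilon\times(t_\varepsilon,t')$ we have $\bar y\ge M-1$, so $w_t-\Delta w\ge(1-\nu)h(w)$. By convexity, $(\partial_t-\Delta)\Theta(w)\le-(1-\nu)$. The maximum principle on this cylinder yields
$$\Theta(w)\le\Theta((1-3\kappa)s)-(1-\nu)(t-t_\varepsilon)+t_*\varepsilon^{-2}(|x|^2+2nt).$$
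Since $t_\varepsilon$ and $t_*^2\varepsilon^{-2}$ are $o(M^{-\rho})$, we get
$$\Theta(w)\le t_*-t+o(M^{-\rho})\qquad\text{for }|x|^2\le t_*,\quad t_\varepsilon\le t<t'.\tag{21}$$

*Step 2. Continuation.* The errors in (20) and (21) do not depend on $t'$. Choose positive $\gamma\to0$ so that they are at most $\gamma^2M^{-\rho}$. Put $\ell^2=\gamma M^{-\rho}$ and $t_1=t_*-\ell^2$.

Let $t'$ be the supremum of the times allowed in Step 1. By hypothesis $t'\ge-1/4$. If $t'\le t_1$, then Step 1 bounds $w$ uniformly for $t<t'$. Lemma 3.3(c), applied to $y=\bar y+w$ at the points of $\overline{B_1}\times\{t'\}$, then extends boundedness beyond $t'$. Hence $t'>t_1$.

*Step 3. Negative energy.* Take $\zeta_3\in C_c^\infty(B_2)$ equal to $1$ in $B_1$, and put
$$\hat y(x,t)=\ell^\alpha(\zeta_3y)(\ell x,t_1+\ell^2t),\qquad-1<t<q.$$
The corresponding original times lie in $[t_\varepsilon,\varepsilon^2]$. There $|\mathcal A(\zeta_3y)|\le CM^m$, because $y$ and $\nabla y$ are uniformly bounded on $\operatorname{supp}\zeta_3\setminus B_1$. Thus $|\mathcal A\hat y|\le C\gamma^{m/\rho}\to0$. Also $\ell^\alpha M\to0$.

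By (20), (21) and the behaviour of $\Theta_1$ at infinity, $\hat y$ is uniformly bounded for $t\le0$, and $\hat y(\cdot,0)\to\rho^{-1/\rho}$ locally uniformly. Parabolic estimates bound $\hat y(\cdot,0)$ in $C^{1,1/2}(\mathbb R^n)$, so its gradient tends to zero locally uniformly.

Apply Lemma 3.1 to $\hat y$ on the interval $(0,q)$, with $x_0=0$. We get
$$K\to0,\qquad E(0)\to-\tfrac12q^\alpha\rho^{-\alpha-1}<0.$$
This contradicts $2E(0)+K\ge0$. ∎

**Theorem 4.1.** *Let $\rho>0$. The Lagrange principle holds for all data and all optimal pairs of (P₁) if and only if $(n-2)\rho\le4$. If $(n-2)\rho>4$, the conclusion of Theorem 3.1 and the counterexample of Theorem 3.2 hold with $\mathcal A$, $\Omega_T$ in place of $A$, $\Omega$.*

**Proof.** If $(n-2)\rho\le4$, then $H^{2,1}(\Omega_T)\subset L^{2m}(\Omega_T)$, and $\partial_t-\Delta:Y\to L^2$ is an isomorphism. The proofs of Section 2 apply unchanged.

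Otherwise repeat Lemma 3.6 with cylinders in place of balls and $\partial_t-\Delta$ in place of $-\Delta$. The cells are cubes of side $8d$ times intervals of length $32d^2$. The gradient is replaced by $(\nabla w,w_t)$, which is bounded in $L^2(D'')$ by interior estimates. The rescaling is $d^\alpha y(x_j+dx,t_j+d^2t)$, and Lemma 4.1 replaces Lemma 3.5. Lemma 3.3 was already stated for $\mathcal A$. The proofs of Theorems 3.1 and 3.2 need no change. ∎

In the examples above there is only one admissible pair. We return to (P) and show that the failure does not depend on this. In the next example the admissible controls contain an open subset of $L^\infty$, and the optimal pair can be varied in every nonpositive bounded direction. The equation conceals the state constraint $y\le\bar y$.

**Theorem 4.2.** *Let $\rho=2$ and $n\ge7$, and take the Dirichlet condition. There are $\bar y,u\in Y$ and $\gamma>0$ such that equation (1) with $f=A\bar y$ has the following properties.*

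(i) *Every control with $-\gamma\le v\le0$ has a state $y\in Y$ with $0\le\bar y-y\le\gamma^{-1}\|v\|_{L^\infty}u$.*

(ii) *Every state $y\in Y$ corresponding to a bounded control satisfies $y\le\bar y$.*

*For $U=\{|v|\le\gamma\}$, $y_d=\bar y+1$ and any $\chi>0$, the pair $(0,\bar y)$ is the unique optimal pair. It has no multipliers, even in the weak sense of Theorem 3.2.*

**Proof.** Let $\mathcal P$ be the set of pairs $(y,u)\in Y\times Y$ with $y\in C(\overline\Omega)$, $0\le u\in C^2(\overline\Omega)$ and
$$-\Delta u>3u\,\big(\max(y,u-y)\big)^2+\gamma\quad\text{in }\overline\Omega.\tag{22}$$
For small $\gamma$ it contains the pair with $y=0$ and $-\Delta u=2\gamma$. Let $\mathcal X$ be its closure in $Y\times Y$. We claim that the closed set of pairs with $y\in\mathcal N(D,k)$ is nowhere dense in $\mathcal X$.

By mollification, the pairs $(y_0,u)\in\mathcal P$ with $y_0$ smooth near $\overline D$ are dense in $\mathcal X$. Take such a pair and the functions $y_\varepsilon$ from (18). It suffices to find $u_\varepsilon\to u$ in $Y$ with $(y_\varepsilon,u_\varepsilon)\in\mathcal P$.

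Put $\ell=d\varepsilon$, $\eta=\varepsilon^{5/9}$, $\xi=(x-x_j)/\ell$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Near $x_j$ we have $y_\varepsilon-y_0=\widetilde W:=(1-\eta)\ell^{-1}W(\xi)$. Define
$$\psi_j=\ell^{-3/5}\varphi(\xi)+\langle\xi\rangle^{-1/4},\qquad u_\varepsilon=u+\sum_j\zeta\Big(\frac{x-x_j}d\Big)\psi_j.$$
We have $|D^i\psi_j|\le C|x-x_j|^{-1-i}$ for $i\le2$, and $\psi_j\to0$ in $C^2$ away from $x_j$. Hence $u_\varepsilon\to u$ in $Y$. Also (22) persists for small $\varepsilon$ outside any fixed neighbourhood of the points $x_j$.

Near $x_j$ the maximum in (22) increases by at most $\max(\widetilde W,\psi_j)$. So the right side increases by at most
$$3\widetilde W^2(u+\psi_j)+C\big(\widetilde W(1+\psi_j)+\psi_j+\psi_j^3\big).$$
Here $a_0=(n+2)/4\ge9/4$, so $W+\varphi\le C\langle\xi\rangle^{-9/4}$. After multiplication by $\ell^2$, the increase is therefore at most
$$3(1-\eta)\ell^{-3/5}W^2\varphi+CW^2+C\big(\ell^{1/5}+|x-x_j|^2\big)\langle\xi\rangle^{-9/4}.$$
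By (9), the increase of the left side, multiplied by $\ell^2$, is at least
$$3\ell^{-3/5}W^2\varphi+c\langle\xi\rangle^{-9/4}.$$
Since $\eta\ell^{-3/5}\to\infty$ and $W^2=O(|\xi|^{-9/2})$, for small $\varepsilon$ we have everywhere
$$CW^2\le3\eta\ell^{-3/5}W^2\varphi+\tfrac c2\langle\xi\rangle^{-9/4}.$$
So (22) persists in a fixed neighbourhood of $x_j$ as well. This proves the claim.

By the Baire theorem there is $(\bar y,u)\in\mathcal X$ with $\bar y$ outside all the sets $\mathcal N(D,k)$ with rational $D$. This gives (ii).

The pair satisfies the nonstrict form of (22) almost everywhere. Let $-\gamma\le v\le0$ and $\theta=\|v\|_{L^\infty}/\gamma$. Then $0$ is a subsolution and $\theta u$ is a supersolution of the Dirichlet problem
$$-\Delta z=g(\bar y)-g(\bar y-z)-v.$$
The right side increases with $z$ and is dominated in $L^2$ for $0\le z\le u$. Monotone iteration gives a solution $z\in Y$ with $0\le z\le\theta u$. Then $y=\bar y-z$ proves (i).

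By (ii), every admissible state satisfies $|y-y_d|\ge1$. So $(0,\bar y)$ is the unique optimal pair. As before, (4) gives $p=0$, and then (3) gives $\lambda=0$. ∎

## 5. Conclusions

For the monotone problem of [16], the restriction on the dimension comes from the method of proof. For the singular problems considered here, it is necessary for the Lagrange principle to hold for all data. In Lions' cubic models the principle is always valid exactly for $n\le6$ in the elliptic case and $n\le4$ in the parabolic case. Above these dimensions, no weaker notion of derivative can establish (3), (4) in general, because that system may have no nontrivial solution.

Two questions remain open. The elliptic counterexample uses $\rho\ge1$, so the range $4/(n-4)<\rho<1$, which occurs only for $n\ge9$, is not covered. Also, our right-hand sides $f$ are only square integrable, as in [16]. We do not determine whether the Lagrange principle can fail when $f$ and the controls are bounded.
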